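# Error Bounds and Strong Convergence for Typical Shifts of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** We fix a nonexpansive self-mapping $T$ of a Banach space and ask for which right-hand sides $v$ the equation $x-Tx=v$ has an error bound and is solved in norm by the Krasnosel'skiĭ–Mann iteration. In a separable space, solvability, strong convergence and the error bound are equivalent for all $v$ outside a $\sigma$-porous set. If the space has the super fixed point property, as $L^p$ does for $1<p<\infty$, then every $T$ with bounded range has a Hölder error bound for a dense set of $v$. The exponent depends only on the space, and the iterates converge in norm at a polynomial rate. Conversely, in every non-superreflexive space one can finitely represent a space carrying a mapping with bounded range for which no $v$ has an error bound. Together with a recently announced fixed point theorem for reflexive spaces, this characterizes superreflexivity. Random right-hand sides can behave in the opposite way. We construct one nonexpansive mapping of $\ell_2$ with bounded range such that, for every starting point and every nondegenerate Gaussian distribution of $v$, almost surely no nonsummable choice of relaxation parameters makes the iteration converge in norm.

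**Keywords** Error bounds · Strong convergence · Nonexpansiveness · Krasnosel'skiĭ–Mann iteration · Superreflexivity · Porous sets · Gaussian null sets

**Mathematics Subject Classification (2020)** 47H09 · 47J26 · 49J53 · 46B08 · 46B20

## 1 Introduction

Let $T$ be a nonexpansive self-mapping of a real Banach space $X$. The solutions of $x-Tx=v$ are the fixed points of the *shifted* mapping $T_v:=T+v$. The standard method for finding one is the Krasnosel'skiĭ–Mann iteration

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nT_vx_n,\qquad \lambda_n\in[0,1].\tag{1}$$

For constant $\lambda_n\in(0,1)$ this is the Picard iteration of an averaged mapping. When a fixed point exists, it converges weakly in Hilbert spaces [21] and in uniformly convex spaces with a Fréchet differentiable norm [24]. It converges strongly in any norm under a compactness assumption [15]. Without such an assumption, strong convergence fails even in $\ell_2$ [10, 11, 14].

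Error bounds are the usual substitute for compactness, and Hölder error bounds give rates [3]. Luke, Thao and Tam [18] asked whether an error bound is necessary for strong convergence. Working in Hilbert spaces, they showed that it is sufficient and that it always exists in finite dimensions. In infinite dimensions they observed that it can fail, both for weakly and for strongly convergent iterations. Such examples concern one right-hand side. They leave open what a given algorithm does on *typical* data, which is the question of this paper.

Most generic convergence theorems perturb the whole mapping and use the density of strict contractions [25]. A shift creates no contraction, since $T_vx-T_vy=Tx-Ty$. For shifts in finite dimensional normed spaces, generic uniqueness of the fixed point is due to Hochart [13]. In a Hilbert space, $(\mathrm{Id}-T)^{-1}$ is monotone, so generic error bounds follow from the continuity theorems for monotone operators [16, 23]. Veselý [26] proved continuity theorems for accretive operators on Banach spaces. Outside Hilbert spaces, however, the inverse of the accretive operator $\mathrm{Id}-T$ need not be accretive. None of these theorems on shifts or continuity supplies a rate.

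Section 3 is preparatory. There we adapt the cone arguments of [23, 26, 27] to the inverse. In a separable space with any norm, this shows that an error bound is necessary and sufficient for strong convergence outside a $\sigma$-porous set of shifts (Theorem 1 and Corollary 1). Theorem 2 replaces separability by the fixed point property.

Our first main result, Theorem 3 in Section 4, is quantitative. Every space with the super fixed point property has an exponent $\alpha>0$ such that every nonexpansive self-mapping has an $\alpha$-Hölder error bound for a dense set of shifts in the interior of the range of $\mathrm{Id}-T$. For these shifts, (1) with constant $\lambda_n\in(0,1)$ converges in norm at the rate $O(n^{-\alpha/2})$. No compactness or differentiability is assumed. Theorem 4 shows that superreflexivity is necessary if such a statement is to hold in all finitely representable spaces. Superreflexivity is also sufficient by the fixed point theorem announced in the preprint [20]. That one implication is our only use of [20].

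Our second main result, Theorem 5 in Section 5, shows that good shifts cannot in general be found by Gaussian sampling, even in Hilbert space. We construct a single nonexpansive mapping of $\ell_2$ with bounded range for which, from any given starting point, (1) almost surely fails to converge in norm. This holds for every nondegenerate Gaussian distribution of $v$, and simultaneously for all relaxation sequences with $\sum\lambda_n=\infty$. The closest earlier result is that of Matoušek and Matoušková [19], who, following Preiss and Tišer [22], built an equivalent norm on $\ell_2$ that is almost nowhere Fréchet differentiable. For the projector onto its dual ball, almost no shift has an error bound. The absence of an error bound does not prevent strong convergence, however, and Theorem 5 requires control of the iterates themselves.

## 2 Preliminaries

Throughout, $X$ is a real Banach space and $B(x,r)$ is a closed ball. A mapping $T:X\to X$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. We write $F:=\mathrm{Id}-T$, so that $\operatorname{Fix}T_v=F^{-1}(v)$, and

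$$S_v(r):=\{x:\ \|x-T_vx\|\le r\}=F^{-1}(B(v,r)),\qquad \omega_v(r):=\operatorname{diam}S_v(r).$$

**Definition 1** Let $\operatorname{Fix}T_v\ne\emptyset$.

(i) $T_v$ *has an error bound* if, for each bounded set $U$, there is $\kappa:\mathbb R_+\to\mathbb R_+$ with $\lim_{r\searrow0}\kappa(r)=0$ and
$$\operatorname{dist}(x,\operatorname{Fix}T_v)\le\kappa(\|x-T_vx\|)\quad\forall x\in U.$$

(ii) The shift $v$ is *well posed* if $\omega_v(r)\to0$ as $r\searrow0$.

Property (i) is the one studied in [18]. Property (ii) implies (i), because it gives a unique fixed point $x_v$ and

$$\|x-x_v\|\le\omega_v(\|x-T_vx\|)\quad\forall x\in X.\tag{2}$$

**Definition 2** Let $E\subset X$.

(i) $E$ is *porous* if there is $\beta>0$ such that each ball $B(v,r)$ with $v\in E$ contains a ball of radius $\beta r$ disjoint from $E$. A countable union of porous sets is *$\sigma$-porous*.

(ii) $E$ is a *Lipschitz hypersurface* if it is the graph of a Lipschitz function $Z\to\mathbb Re$, where $X=Z\oplus\mathbb Re$ and $Z$ is a closed hyperplane.

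A $\sigma$-porous set is meager. A Gaussian measure, not necessarily centered, is *nondegenerate* if every nonzero continuous linear functional has positive variance. In a separable space, Lipschitz hypersurfaces are null for all such measures; see [2, Chapter 6].

**Definition 3** The space $X$ has the *fixed point property* if every nonexpansive self-mapping of a nonempty bounded closed convex subset has a fixed point. A Banach space $Y$ is *finitely representable* in $X$ if its finite dimensional subspaces embed linearly in $X$ with distortion arbitrarily close to $1$. The space $X$ is *superreflexive* if all such $Y$ are reflexive, and has the *super fixed point property* if all such $Y$ have the fixed point property.

**Fact 1** (Spaces with fixed point properties)

(i) *Uniformly nonsquare spaces have the super fixed point property. These include all uniformly convex and all uniformly smooth spaces.*

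(ii) *An ultraproduct of spaces finitely representable in $X$ is finitely representable in $X$.*

*Proof* (i): [9], since uniform nonsquareness passes to finitely representable spaces. (ii): [12]. □

**Fact 2** (Residual estimate) *Let $T$ be nonexpansive, $\bar x\in\operatorname{Fix}T_v$ and $\lambda_n\equiv\lambda\in(0,1)$. Then the sequence (1) satisfies*

$$\|x_n-T_vx_n\|\le\frac{2\|x_0-\bar x\|}{\sqrt{\pi\lambda(1-\lambda)n}}\quad\forall n\ge1.\tag{3}$$

*Proof* Apply the main theorem of [6] on the invariant ball $B(\bar x,\|x_0-\bar x\|)$. □

**Fact 3** (Brunel–Sucheston) *If $X$ is not superreflexive, then some Banach space finitely representable in $X$ has a Schauder basis $(e_i)$ with the following properties for finite sums.*

(i) *$\|\sum a_ie_{k_i}\|=\|\sum a_ie_i\|$ whenever $k_1<k_2<\cdots$.*

(ii) *Replacing $a_ie_i+a_{i+1}e_{i+1}$ by $(a_i+a_{i+1})e_i$ does not increase the norm.*

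*Proof* These are the equal signs additive bases of [4, 5]. □

## 3 Existence of Error Bounds for Generic Shifts

For $s\ge0$ we have $x-y+s(Fx-Fy)=(1+s)(x-y)-s(Tx-Ty)$. Nonexpansiveness of $T$ therefore gives the accretivity inequality

$$\|x-y\|\le\|x-y+s(Fx-Fy)\|\quad\forall x,y\in X.\tag{4}$$

Its first consequence is that a solution far from a point $c$ keeps the solutions for a whole cone of shifts away from $c$.

**Lemma 1** *Let $T:X\to X$ be nonexpansive, let $c,x,y\in X$ and let $\sigma>0$. If $\|Fx-Fy-\sigma(y-c)\|\le\sigma\varepsilon$, then*
$$\|y-c\|\le2\|x-c\|+\varepsilon.$$

*Proof* Inequality (4) with $s=1/\sigma$ gives $\|x-y\|\le\|x-c\|+\varepsilon$. Now use the triangle inequality. □

**Theorem 1** (Separable spaces) *Let $X$ be separable and let $T:X\to X$ be nonexpansive.*

(i) *The shifts $v\in\operatorname{ran}F$ that are not well posed form a $\sigma$-porous set.*

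(ii) *The shifts for which $T_v$ has more than one fixed point are covered by countably many Lipschitz hypersurfaces.*

*Proof* Let $D$ be a countable dense subset of $X$.

(i): For $c\in D$ and $k\ge1$, let $E(c,k)$ consist of those $v\in F(B(c,1/k))$ for which no set $S_v(r)$ with $r>0$ is contained in $B(c,3/k)$. If $v\in\operatorname{ran}F$ is not well posed, then $\inf_{r>0}\omega_v(r)>6/k$ for some $k$. Hence $v\in E(c,k)$ for some $c$.

To see that $E(c,k)$ is porous, let $v\in E(c,k)$ and $r>0$. Choose $y\in S_v(r/3)$ with $\|y-c\|>3/k$, and put $\sigma:=r/(2\|y-c\|)$. The ball with center $Fy+\sigma(y-c)$ and radius $r/6$ lies in $B(v,r)$. If it contained $Fx$ for some $x\in B(c,1/k)$, then Lemma 1 would give $\|y-c\|\le2/k+\|y-c\|/3$, a contradiction. So this ball misses $E(c,k)$.

(ii): For distinct $a,b\in D$, put $e:=b-a$ and $r:=\|e\|/8$, and set
$$N(a,b):=F(B(a,r))\cap F(B(b,r)).$$
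Every shift with two fixed points lies in one of these sets. Let $v,v'\in N(a,b)$ and $\sigma>0$. Write $v=Fy$ and $v'=Fx$ with $y\in B(b,r)$ and $x\in B(a,r)$. Lemma 1 with $c=a$ gives
$$7r\le2r+r+\|v'-v-\sigma e\|/\sigma .$$
Interchanging $v$ and $v'$, we obtain $\|v'-v-\sigma e\|\ge4r|\sigma|$ for all real $\sigma$. Thus $N(a,b)$ is a Lipschitz graph over a subset of any closed hyperplane complementary to $e$. The graph extends to the whole hyperplane. □

This answers the question of [18] for generic data.

**Corollary 1** (Generic equivalences) *Let $X$ be separable, let $T:X\to X$ be nonexpansive and let $\lambda_n\equiv\lambda\in(0,1)$. For all $v$ outside a $\sigma$-porous set, the following are equivalent.*

(i) *$T_v$ has a fixed point.*

(ii) *Iteration (1) converges strongly from some starting point.*

(iii) *Iteration (1) converges strongly, uniformly for starting points in bounded sets.*

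(iv) *$T_v$ has an error bound.*

*Proof* Each statement implies (i). Outside the set in Theorem 1(i), statement (i) implies that $v$ is well posed. The other statements then follow from (2) and (3). □

Section 4 requires a version of Theorem 1 for ultraproducts, which are usually not separable.

**Theorem 2** (Spaces with the fixed point property) *Let $X$ have the fixed point property, let $T:X\to X$ be nonexpansive and put $\Omega:=\operatorname{int}\operatorname{ran}F$. Then the well posed shifts in $\Omega$ form a dense $G_\delta$ subset of $\Omega$. If $T$ has bounded range, then $\Omega=X$.*

*Proof* If $T$ has bounded range, then each $T_v$ maps a large ball into itself, which proves the last assertion. The sets
$$O_k:=\{v\in\Omega:\ \omega_v(r)<1/k\text{ for some }r>0\}$$
are open, and their intersection is the set of well posed shifts in $\Omega$. By Baire's theorem it suffices to show that each $O_k$ is dense in $\Omega$.

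Suppose that a nonempty open set $V\subset\Omega$ misses $O_k$. Starting from one point of $V$ and enlarging countably many times, we obtain a countable $\mathbb Q$-linear subspace $D$ such that

- $D\cap V\neq\emptyset$ and $T(D)\subset D$;
- for all $v\in D\cap V$ and $m\ge1$, the set $D\cap S_v(1/m)$ contains two points at distance greater than $1/(2k)$.

The closure $Y$ of $D$ is a separable subspace with $T(Y)\subset Y$. Since $D\cap V$ is dense in $Y\cap V$,

$$\operatorname{diam}(Y\cap S_v(r))>1/(2k)\qquad\forall v\in Y\cap V,\ \forall r>0.\tag{5}$$

Let $v\in Y\cap V$. As $T_v$ has a fixed point in $X$, the sequence $y_n:=T_v^n0$ in $Y$ is bounded. For large $R$, the set
$$\{y\in Y:\ \limsup_n\|y-y_n\|\le R\}$$
is nonempty, bounded, closed, convex and invariant under $T_v$. Hence $T_v$ has a fixed point in $Y$. By Theorem 1(i) applied to $T|_Y$, some $v\in Y\cap V$ is well posed for $T|_Y$. This contradicts (5). □

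## 4 Hölder Error Bounds and Superreflexivity

The error bounds of Section 3 have no specified modulus. We now show that a fixed reduction in the radius of a ball of shifts suffices to halve the diameter of the corresponding set of solutions. The solutions and the shifts have to be rescaled by different factors, and resolvents allow us to do so within the class of nonexpansive mappings.

**Lemma 2** *Let $X$ have the super fixed point property. There is $\delta\in(0,1/4]$ with the following property. Let $Y$ be finitely representable in $X$, let $T:Y\to Y$ be nonexpansive, and suppose that*
$$B(w,\rho)\subset\operatorname{ran}F,\qquad\omega_w(\rho)\le R,$$
*where $\rho,R\in(0,\infty)$. Then $\omega_{w'}(\delta\rho)\le R/2$ for some $w'\in B(w,\rho/2)$.*

*Proof* Otherwise, for each $n\ge4$, the assertion with $\delta=1/n$ fails for some $Y_n,T_n,w_n,\rho_n,R_n$. Put $F_n:=\mathrm{Id}-T_n$, choose $c_n$ with $F_nc_n=w_n$, and define
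$$A_n\xi:=\rho_n^{-1}\big(F_n(c_n+R_n\xi)-w_n\big).$$
Then $A_n0=0$, and the following hold.

(a) For $\|u\|\le1$, the equation $A_n\xi=u$ has a solution, and all its solutions satisfy $\|\xi\|\le1$.

(b) For $\|u\|\le1/2$, there are $\xi,\xi'$ with $A_n\xi,A_n\xi'\in B(u,1/n)$ and $\|\xi-\xi'\|>1/2$.

The operator $A_n$ has the form $s(\mathrm{Id}-N)$ with $s>0$ and $N$ nonexpansive. By the contraction principle and (4), the resolvent $J_n:=(\mathrm{Id}+A_n)^{-1}$ is defined on all of $Y_n$ and is nonexpansive. Moreover, $J_n0=0$ and

$$J_n(\xi+A_n\xi)=\xi\quad\forall\xi\in Y_n.\tag{6}$$

Let $Z$ be the ultraproduct of the spaces $Y_n$ along a free ultrafilter. By Fact 1(ii), $Z$ has the fixed point property. The $J_n$ induce a nonexpansive mapping $J:Z\to Z$. By (a) and (6), the range of $\mathrm{Id}-J$ contains the unit ball. Theorem 2 therefore provides $u\in Z$ with $\|u\|<1/2$ such that $J+u$ has exactly one fixed point.

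Represent $u$ by a sequence with $\|u_n\|\le1/2$, and choose $\xi_n,\xi_n'$ for $u_n$ as in (b). They are bounded by (a). By (6), the sequences $(\xi_n+A_n\xi_n)$ and $(\xi'_n+A_n\xi'_n)$ represent fixed points of $J+u$. Their distance is at least $1/2$, a contradiction. □

**Theorem 3** (Hölder error bounds) *Let $X$ have the super fixed point property. There is $\alpha>0$, depending only on $X$, such that the following hold for every $Y$ finitely representable in $X$ and every nonexpansive $T:Y\to Y$.*

(i) *If $B(w,\rho)\subset\operatorname{ran}F$ and $\omega_w(\rho)\le R$, where $\rho,R\in(0,\infty)$, then there is a well posed $v\in B(w,\rho)$ with*

$$\|x-x_v\|\le4R\left(\frac{\|x-T_vx\|}{\rho}\right)^{\alpha}\quad\text{whenever }\ \|x-T_vx\|\le\rho/3.\tag{7}$$

(ii) *The well posed shifts satisfying an estimate of the form (7) are dense in $\operatorname{int}\operatorname{ran}F$, and hence in $Y$ if $T$ has bounded range. For each of them, iteration (1) with $\lambda_n\equiv\lambda\in(0,1)$ satisfies*
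$$\|x_n-x_v\|=O(n^{-\alpha/2}),$$*uniformly for $x_0$ in bounded sets.*

*Proof* (i): Take $\delta$ from Lemma 2 and define $\alpha\in(0,1/2]$ by $\delta^\alpha=1/2$. Put $\rho_j:=\delta^j\rho$ and $w_0:=w$. Repeated use of the lemma gives nested balls $B(w_j,\rho_j)$ with
$$\|w_{j+1}-w_j\|\le\rho_j/2,\qquad\omega_{w_j}(\rho_j)\le2^{-j}R.$$
The centers converge to a point $v\in B(w,\rho)\subset\operatorname{ran}F$ with $\|v-w_j\|\le2\rho_j/3$. Thus $B(v,\rho_j/3)\subset B(w_j,\rho_j)$. Given $0<r\le\rho/3$, choose $j$ with $\rho_{j+1}/3<r\le\rho_j/3$. Then
$$\omega_v(r)\le2^{-j}R=2R\,\delta^{\alpha(j+1)}\le2R(3r/\rho)^\alpha\le4R(r/\rho)^\alpha .$$
So $v$ is well posed, and (7) follows from (2).

(ii): By Theorem 2, well posed shifts $w$ are dense in $\operatorname{int}\operatorname{ran}F$. Each satisfies the hypothesis of (i) for all small $\rho$ and some $R$. The rate follows from (7) and (3). □

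**Remark 1** The proof does not compute $\alpha$. For uniformly convex $X$, Lemma 2 can be replaced by an explicit step. Let $\beta>0$ be the modulus of convexity at $1/4$, and suppose $S_w(\rho)\subset B(c,R)$.

If $S_w(\rho/4)\subset B(c,R/2)$, the radius has already decreased. Otherwise choose $y\in S_w(\rho/4)$ with $\|y-c\|>R/2$. Put $\sigma:=\rho/(4R)$ and $w':=Fy+\sigma(y-c)\in B(w,\rho/2)$. For $x\in S_{w'}(\beta\rho/12)$, inequality (4) with $s=1/\sigma$ gives $\|x-y\|\le(1+\beta/3)R$. Taking $s=1/(2\sigma)$ and using uniform convexity, we get
$$\|x-y\|\le\Big\|x-\frac{y+c}{2}\Big\|+\frac{\beta R}{6}\le(1-\beta)\Big(1+\frac\beta3\Big)R+\frac{\beta R}{6}\le\Big(1-\frac\beta2\Big)R.$$
Iterating as in the proof above gives a Hölder error bound with exponent $\ln(1-\beta/2)/\ln(\beta/12)$.

We turn to the converse. Van Dulst and Pach [7] used the bases of Fact 3 to show that the super fixed point property implies superreflexivity. Here the mapping must be defined on a whole space and must defeat every shift. We use a running maximum, whose Lipschitz property in $p$-variation norms is known from the Skorokhod problem [8].

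**Proposition 1** *If $X$ is not superreflexive, then there are a separable space $Y$ finitely representable in $X$ and a nonexpansive $T:Y\to Y$ with range in the unit ball such that no $T_v$ has an error bound.*

*Proof* Take $(e_i)$ from Fact 3, scaled so that $\|e_1-e_2\|=1$. For a finitely supported sequence $h=(h_i)_{i\ge1}$, put $h_0:=0$ and
$$\|h\|:=\Big\|\sum_{i\ge1}(h_i-h_{i-1})e_i\Big\|.$$
The indicator of any nonempty finite interval of positive integers has norm one.

Suppose that $h$ is supported in $\{1,\dots,N\}$. Let $\tau$ be a nondecreasing integer sequence with $\tau(0)=0$ that is eventually equal to $N+1$. The increments of $h\circ\tau$ are sums of the increments of $h$ over consecutive, possibly empty, blocks. Fact 3 gives

$$\|h\circ\tau\|\le\|h\|.\tag{8}$$

In particular, $|h_i|\le\|h\|$. The completion $Y$ is isometric to the closed span of the vectors $e_i-e_{i+1}$. Since $(e_i)$ is a basis, we may regard $Y$ as a space of null sequences. Define
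$$(Tu)_1:=1,\qquad(Tu)_{i+1}:=\min\Big\{1,\ \sup_{j\ge i}u_j\Big\}\quad(i\ge1).$$

On the sequences supported in $\{1,\dots,N\}$, this mapping is continuous and piecewise affine. Consider a point where $u_1,\dots,u_N,0,1$ are distinct. The derivative there is $h\mapsto h\circ\tau$, where $\tau(1)=0$ and
$$\tau(i+1)=\begin{cases}0&\text{if }\sup_{j\ge i}u_j>1,\\ \arg\max_{j\ge i}u_j&\text{if }\sup_{j\ge i}u_j\in(0,1),\\ N+1&\text{if }\sup_{j\ge i}u_j=0.\end{cases}$$
This $\tau$ is nondecreasing, so (8) shows that $T$ is nonexpansive on finitely supported sequences. Each value $Tu$ is a convex combination of indicators of intervals $\{1,\dots,k\}$, so $\|Tu\|\le1$. Thus $T$ extends to a nonexpansive mapping of $Y$ into its unit ball. The extension is given by the same formula, because the norm dominates the supremum norm.

Fix $v\in Y$ and an integer $n\ge6$. Choose a finitely supported $v'$ with $\|v-v'\|\le1/n$. Choose $m$ beyond the support of $v'$ such that $|v_i|\le n^{-2}$ for $i\ge m$. Let $p_i:=1$ for $i\le m$ and $p_i:=\max\{0,1-(i-m)/n\}$ for $i>m$, and put $u:=p+v'$. Then $(Tu)_{i+1}=p_i$, so $Tu-p$ is $1/n$ times the indicator of $\{m+1,\dots,m+n\}$. Consequently,

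$$\|u\|\le2+\|v\|,\qquad\|u-T_vu\|\le2/n.\tag{9}$$

Let $x$ be any fixed point of $T_v$ and put $q:=Tx$. Then
$$q_{i+1}\ge\min\{1,q_i+v_i\}\ge q_i-|v_i|.$$
As $x=q+v$, this gives $x_m-x_{m+n}\le(n+2)/n^2\le1/2$. But $u_m-u_{m+n}=1$, so $\|u-x\|\ge1/4$. Since $n$ is arbitrary, (9) excludes an error bound. □

**Example 1** (Limits of the generic theorems) The construction applies to any basis with the properties in Fact 3. The summing basis gives $Y=c_0$, and the unit vector basis of $\ell_1$ gives a hyperplane of $\ell_1$.

(i) By Theorem 1(i), the range of $F$ is $\sigma$-porous in these examples. So neither the Radon–Nikodým property nor finite cotype can replace the fixed point property in the bounded range case of Theorem 2.

(ii) Two choices of $m$ that differ by at least $n$ give points satisfying (9) at distance at least $1$. Hence every shift of the mapping induced by $T$ on an ultrapower of $Y$, along a free ultrafilter on $\mathbb N$, has two fixed points. Separability therefore cannot be dropped from Theorem 1.

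The preprint [20] announces that every real reflexive Banach space has the fixed point property. With this result the two halves of the section meet.

**Theorem 4** (Characterization of superreflexivity) *Consider the following statements. In (ii)–(iv), $Y$ ranges over the spaces finitely representable in $X$, and $T$ over the nonexpansive self-mappings of $Y$ with bounded range.*

(i) *$X$ is superreflexive.*

(ii) *There is $\alpha>0$ such that, for all $Y$ and $T$, the well posed shifts with $\omega_v(r)=O(r^\alpha)$ as $r\searrow0$ are dense in $Y$.*

(iii) *For all $Y$ and $T$, there is $v$ such that (1) with $\lambda_n\equiv1/2$ converges in norm, uniformly for starting points in bounded sets.*

(iv) *For all $Y$ and $T$, some $T_v$ has an error bound.*

*Then (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv) $\Rightarrow$ (i). By the theorem of [20], also (i) $\Rightarrow$ (ii).*

*Proof* (ii) $\Rightarrow$ (iii): This follows from (2) and (3).

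(iii) $\Rightarrow$ (iv): For a bounded set $U$, put $\varepsilon_n:=\sup_{x_0\in U}\operatorname{dist}(x_n,\operatorname{Fix}T_v)$, so that $\varepsilon_n\to0$. The step lengths in (1) do not increase, so
$$\operatorname{dist}(x_0,\operatorname{Fix}T_v)\le n\|x_0-T_vx_0\|+\varepsilon_n\quad\forall x_0\in U.$$
Take $\kappa(r):=\inf_n(nr+\varepsilon_n)$.

(iv) $\Rightarrow$ (i): This is Proposition 1.

(i) $\Rightarrow$ (ii): By [20], $X$ has the super fixed point property, and Theorem 3 applies. □

## 5 Almost Sure Failure of Strong Convergence

Let $T$ be a nonexpansive self-mapping of $\ell_2$ with bounded range. By Theorem 1, the fixed point of $T_v$ is unique both for generic and for almost every $v$. By Corollary 1, strong convergence is generic as well. We now show that strong convergence can nevertheless have probability zero.

**Theorem 5** (Random shifts) *There is a nonexpansive mapping $T:\ell_2\to\ell_2$ with range in the unit ball and with the following property. For each $x_0\in\ell_2$ there is a Borel set $D\subset\ell_2$ such that*

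(i) *$\mu(D)=1$ for every nondegenerate Gaussian measure $\mu$ on $\ell_2$;*

(ii) *for every $v\in D$ and every $(\lambda_n)\subset[0,1]$ with $\sum\lambda_n=\infty$, the sequence (1) starting at $x_0$ does not converge in norm.*

We prescribe the mapping along slowly traversed curves and extend it by Kirszbraun's theorem [17]. For a single orbit this method goes back to Genel and Lindenstrauss [10]; see [1] for a recent example. The difficulty is that a shift can destroy any orbit prescribed in advance. We therefore let finitely many coordinates of the shift select a branch of a tree, along which the iterates then travel. The tree has so many branches that the remaining coordinates of the shift are almost surely too small on the selected branch to interfere.

Fix $d:=17$. Start from $[1/4,3/4]$ and, at step $k=0,1,\dots$, remove a middle open interval of length $4^{-k}/8$ from each of the $2^k$ remaining intervals. Let $C\subset\mathbb R^d$ be the $d$-th power of the resulting Cantor set. It has positive Lebesgue measure $|C|$.

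Each $t\in C$ has an address, which is an infinite word over $2^d$ letters. We write $t|k$ for its first $k$ letters. The points with a given value of $t|k$ form a set of measure at most $2^{-dk}$. If the longest common prefix of $t$ and $t'$ has length $l$, then

$$|t-t'|\ge4^{-l}/8.\tag{10}$$

Let $\mathcal L$ be the Hilbert sum of copies of $L^2(0,1)$ indexed by all finite words, including the empty word. For $t\in C$, let $U_t:L^2(0,\infty)\to\mathcal L$ be the linear isometry that places the restriction of a function to $(k,k+1)$ in the copy indexed by $t|k$. Let $P_{t,k}$ be the orthogonal projection onto the sum of the copies whose indices begin with $t|k$. These projections decrease with $k$, and $P_{t,0}=\mathrm{Id}$.

**Lemma 3** *There are $K\ge1$, $\eta_0>0$, a point $z^*\in\mathcal L$ and a mapping $G$ from $\mathbb R^d\times\mathcal L$ into the unit ball of $\mathcal L$ such that the following hold with $\eta_k:=256^{-k}\eta_0$.*

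(i) *$G(t,p)=z^*$ whenever $t\notin(0,1)^d$, and for all arguments*

$$\|G(t,p)-G(t',p')\|^2\le K^2|t-t'|^2+\|p-p'\|^2.\tag{11}$$

(ii) *Let $t\in C$ and $y\in\mathcal L$ satisfy $\|P_{t,k}y\|\le\eta_k$ for all $k\ge0$. Let $t_0\in\mathbb R^d$, let $\|p_0-z^*\|\le\eta_0$, and let $(\lambda_n)\subset[0,1]$ with $\sum\lambda_n=\infty$. Define*
$$t_{n+1}:=(1-\lambda_n)t_n+\lambda_nt,\qquad p_{n+1}:=(1-\lambda_n)p_n+\lambda_n\big(G(t_n,p_n)+y\big).$$
*Then $(p_n)$ does not converge in norm.*

*Proof* **Step 1: A moving bump.** Fix a smooth function $\varphi\ge0$ supported in $[0,1/2]$ with $\|\varphi\|_{L^2}=1$. We require it to be symmetric about $1/4$ and nonincreasing away from that point. Put
$$\varphi_s:=\varphi(\cdot-s),\qquad b:=1+\|\varphi'\|_{L^2}+\|\varphi''\|_{L^2}.$$
The function $\Delta(r):=\|\varphi_0-\varphi_r\|^2$ is nondecreasing for $r\ge0$, since $\varphi$ is a mixture of indicators of concentric intervals. It equals $2$ for $r\ge1/2$, and $\Delta(r)\ge c_0\min\{1,r^2\}$ for some $c_0>0$.

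For a small $\sigma_0\in(0,1/4]$, to be fixed below, define
$$\sigma(s):=16^{-s}\sigma_0,\qquad\psi_s:=(1-\sigma(s)^2)\,\varphi_{s+\sigma(s)},\qquad\eta_k:=\sigma(k+1)^2/4.$$
Taylor's formula gives, for $\lambda\in[0,1]$,

$$\|\psi_s-\varphi_s\|\le b\,\sigma(s),\qquad\|(1-\lambda)\varphi_s+\lambda\psi_s-\varphi_{s+\lambda\sigma(s)}\|\le b\lambda\,\sigma(s)^2.\tag{12}$$

The function $s\mapsto s+\sigma(s)$ is increasing and nonexpansive on $[0,\infty)$. For $s'=s+r$ with $r\ge0$ we therefore have
$$\|\psi_s-\psi_{s'}\|^2\le\big(\sigma(s)^2-\sigma(s')^2\big)^2+(1-\sigma(s)^2)\Delta(r).$$
The first term on the right is at most $36\sigma(s)^4\min\{1,r^2\}$. Provided that $72\sigma_0^2\le c_0$, it follows that

$$\|\psi_s-\psi_{s'}\|^2\le\big(1-\tfrac12\sigma(s)^2\big)\|\varphi_s-\varphi_{s'}\|^2\qquad(0\le s\le s').\tag{13}$$

**Step 2: The mapping.** Put $K:=24\sqrt b$ and $m(s):=\max\{0,\lfloor s\rfloor-1\}$. For $t\in C$ and $s\ge0$, let
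$$W(t,s):=\{w\in\mathcal L:\ P_{t,m(s)}w=0\ \text{ and }\ \|P_{t,k}w\|\le\eta_k\ \ \forall k\ge0\}.$$
We prescribe

$$G(t,U_t\varphi_s+w):=U_t\psi_s\qquad(t\in C,\ s\ge0,\ w\in W(t,s)).\tag{14}$$

We check (11) for two triples $(t,s,w)$ and $(t',s',w')$ with $s\le s'$. This also shows that (14) is well defined.

Let $l\le\infty$ be the length of the longest common prefix of $t$ and $t'$, and put $i:=\min\{l,\lfloor s\rfloor\}$. The unit vectors $z:=U_t\varphi_s$ and $z':=U_{t'}\varphi_{s'}$ both lie in the range of $P:=P_{t,i}=P_{t',i}$. Also $z\perp w$ and $z'\perp w'$. Hence

$$\|(z+w)-(z'+w')\|^2\ge\|z-z'\|^2-2\|Pw\|-2\|Pw'\|\ge\|z-z'\|^2-4\eta_i.\tag{15}$$

There are three cases.

(a) *$l<s$.* Here $i=l$. By (12), $\|U_t\psi_s-U_{t'}\psi_{s'}\|^2\le\|z-z'\|^2+8b\,\sigma(s)$. By (10),
$$8b\,\sigma(s)+4\eta_l\le9b\cdot16^{-l}\le K^2|t-t'|^2.$$
Together with (15), this gives (11).

(b) *$l\ge s$ and $s'-s\ge1$.* The functions $\varphi_s$ and $\psi_s$ are supported in $[0,l+1]$, so $U_t$ and $U_{t'}$ agree on them. Thus (13) gives
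$$\|U_t\psi_s-U_{t'}\psi_{s'}\|^2\le\|z-z'\|^2-\sigma(s)^2.$$
Since $i=\lfloor s\rfloor$, we have $\sigma(s)^2\ge4\eta_i$, and (11) follows from (15).

(c) *$l\ge s$ and $s'-s<1$.* As in (b), inequality (13) gives $\|U_t\psi_s-U_{t'}\psi_{s'}\|\le\|z-z'\|$. Now $m(s)$ and $m(s')$ are at most $i=\lfloor s\rfloor$, so $Pw=Pw'=0$. The first inequality in (15) gives (11).

The points $z_0:=U_t\varphi_0$ and $z^*:=U_t\psi_0$ do not depend on $t$. We further prescribe

$$G(t,p):=z^*\quad\text{if }\ t\notin(0,1)^d\ \text{ or }\ p=z_0.\tag{16}$$

Compare such a point $(t,p)$ with a point $(t',p')$ from (14). If $t\notin(0,1)^d$, then $K|t-t'|\ge2$, and (11) is automatic. If $p=z_0$, then (11) follows from the inequality already proved for $(t',z_0)$ and $(t',p')$.

By Kirszbraun's theorem, $G$ extends to $\mathbb R^d\times\mathcal L$ with (11) preserved. Composing with the projector onto the unit ball proves (i).

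**Step 3: The initial iterates.** Assume the hypotheses of (ii). The constants in $O(\cdot)$ below depend only on $\varphi$. The distances $|t_n-t|$ decrease to zero. Let $n_1$ and $n_2$ be the first indices at which they are at most $5$ and at most $\sigma_0$, respectively.

For $n<n_1$ we have $t_n\notin(0,1)^d$, since $\sqrt d<5$. Therefore $\|p_{n_1}-z^*\|\le\eta_0$. For every $n$, (16) and (11) give $\|G(t_n,p_n)-z^*\|\le\|p_n-z_0\|$. Using (12), we obtain
$$\|p_{n+1}-z^*\|\le\|p_n-z^*\|+\lambda_n(b\sigma_0+\eta_0).$$
Since $|t_{n+1}-t|\le e^{-\lambda_n}|t_n-t|$, we have $\sum_{n_1\le n<n_2}\lambda_n\le1+\ln(5/\sigma_0)$. Consequently,

$$\|p_{n_2}-z_0\|=O\big(\sigma_0\ln(1/\sigma_0)\big).\tag{17}$$

**Step 4: The iterates follow the bump.** Put $s_{n_2}:=0$ and, for $n\ge n_2$,
$$s_{n+1}:=s_n+\lambda_n\sigma(s_n),\qquad w_n:=(\mathrm{Id}-P_{t,m(s_n)})y,\qquad q_n:=U_t\varphi_{s_n}+w_n.$$
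Then $s_n\to\infty$, $q_{n_2}=z_0$ and $w_n\in W(t,s_n)$. In particular, $G(t,q_n)=U_t\psi_{s_n}$. Moreover,
$$\|y-w_n\|\le\eta_{m(s_n)}\le64\,\sigma(s_n)^2.$$
From (11) and (12) we deduce
$$\|p_{n+1}-q_{n+1}\|\le\|p_n-q_n\|+K\lambda_n|t_n-t|+(b+64)\lambda_n\sigma(s_n)^2+\|w_{n+1}-w_n\|.$$

The three error terms are summable over $n\ge n_2$:
$$\sum\lambda_n|t_n-t|=|t_{n_2}-t|\le\sigma_0,$$
$$\sum\lambda_n\sigma(s_n)^2=\sum\sigma(s_n)(s_{n+1}-s_n)\le4\int_0^\infty\sigma(s)\,ds\le2\sigma_0,$$
$$\sum\|w_{n+1}-w_n\|\le\sum_{k\ge0}\eta_k\le2\eta_0.$$
The second estimate uses $s_{n+1}-s_n\le1/2$. The third holds because $w_n$ changes only when $m(s_n)$ increases, and then by at most $\eta_{m(s_n)}$.

Combining these estimates with (17) and $\|w_n\|\le\eta_0$, we get
$$\sup_{n\ge n_2}\|p_n-U_t\varphi_{s_n}\|=O\big(\sigma_0\ln(1/\sigma_0)\big).$$
Fix $\sigma_0$ so small that the right-hand side is at most $1/2$. For each $n\ge n_2$ there is $n'>n$ with $\|\varphi_{s_n}-\varphi_{s_{n'}}\|=\sqrt2$. Then $\|p_n-p_{n'}\|\ge\sqrt2-1$, so $(p_n)$ is not Cauchy. □

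It remains to place a small copy of $G$ over every dyadic cube.

*Proof of Theorem 5* Let $Q$ range over the dyadic cubes $t_Q+2^{-j}[0,1)^d$ in $\mathbb R^d$ of all levels $j\ge1$. For $Q$ of level $j$, put
$$\theta_Q(t):=2^j(t-t_Q),\qquad C_Q:=\theta_Q^{-1}(C),\qquad a_Q:=4^{-j}/K.$$
Identify $\ell_2$ with $\mathbb R^d\oplus\mathcal M$, where $\mathcal M:=\bigoplus_Q\mathcal L$. Define
$$T(t,p):=\big(0,(T_Q(t,p_Q))_Q\big),\qquad T_Q(t,p_Q):=a_Q\Big[G\big(\theta_Q(t),\,z^*+p_Q/a_Q\big)-z^*\Big].$$

The component $T_Q(t,\cdot)$ vanishes unless $t\in Q$, and its norm is at most $2a_Q$. Hence the range of $T$ lies in the unit ball. By (11),
$$\|T_Q(t,p_Q)-T_Q(t',p'_Q)\|^2\le4^{-j}|t-t'|^2+\|p_Q-p_Q'\|^2.$$
At most two cubes of each level contribute to the left-hand side, and $2\sum_{j\ge1}4^{-j}<1$. So $T$ is nonexpansive.

Fix $x_0=(t_0,p_0)$. Let $D$ consist of those $v=(t,y)$ for which some cube $Q$ satisfies

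$$t\in C_Q,\qquad\|(p_0)_Q\|\le a_Q\eta_0,\qquad\|P_{\theta_Q(t),k}\,y_Q\|\le a_Q\eta_k\quad\forall k\ge0.\tag{18}$$

For each $Q$ these conditions define a closed set, so $D$ is Borel.

(ii): Let $v\in D$, take $Q$ as in (18), and write the iterates (1) as $x_n=(t_n,p_n)$. The pairs $\big(\theta_Q(t_n),\,z^*+(p_n)_Q/a_Q\big)$ satisfy the recursion in Lemma 3(ii), with $\theta_Q(t)$ and $y_Q/a_Q$ in place of $t$ and $y$. Hence the $Q$-component of $(x_n)$ does not converge in norm.

(i): We first show that almost every $t\in\mathbb R^d$ belongs to infinitely many sets $C_Q$. Fix $J$, and consider the points that belong to no $C_Q$ of level at least $J$. They have relative measure at most $1-|C|$ in every dyadic cube of level at least $J$. By the Lebesgue density theorem they form a null set.

Next fix $z\in\mathcal M$. Different words of length $k$ give projections with orthogonal ranges, and each word corresponds to a subset of $C_Q$ of measure at most $2^{-d(j+k)}$. Therefore
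$$\sum_{Q\text{ of level }j}\ \int_{C_Q}\|P_{\theta_Q(t),k}\,z_Q\|^2\,dt\le2^{-d(j+k)}\|z\|^2.$$
We have $(a_Q\eta_k)^{-2}=(K/\eta_0)^2\,2^{4j+16k}$ and $d=17$. Summing over $j$ and $k$ shows that, for almost every $t$,

$$\sum_{Q:\ t\in C_Q}\ \sum_{k\ge0}\frac{\|P_{\theta_Q(t),k}\,z_Q\|^2}{(a_Q\eta_k)^2}<\infty.\tag{19}$$

For fixed $t$, the vectors $z$ satisfying (19) form a linear subspace. Let $V\subset\mathcal M$ be a finite dimensional subspace containing $p_0$. Applying (19) to a basis of $V$, we find that almost every $t$ lies in infinitely many $C_Q$ and satisfies (19) for all $z\in V$. For such a $t$ and any $y\in V$, all but finitely many of those cubes satisfy (18). Thus

$$\{t\}\times V\subset D\quad\text{for almost every }t\in\mathbb R^d.\tag{20}$$

Finally, let $(t,y)$ be a nondegenerate Gaussian vector. Then $t$ has a density on $\mathbb R^d$. Gaussian regression gives $y=y_0+\Lambda t$, where $\Lambda:\mathbb R^d\to\mathcal M$ is linear and $y_0$ is independent of $t$. Condition on $y_0$, and apply (20) to the span of $p_0$, $y_0$ and the range of $\Lambda$. This shows that $(t,y)\in D$ almost surely. □

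**Remark 2** Let $T$ be the mapping of Theorem 5, and consider the Picard iterates of the firmly nonexpansive mappings $\frac12(\mathrm{Id}+T_v)$ from a fixed starting point.

(i) For all $v$ outside a $\sigma$-porous set, an error bound holds and the iterates converge strongly (Corollary 1). For a dense set of $v$ they do so at a polynomial rate (Theorem 3).

(ii) For almost every $v$ with respect to any nondegenerate Gaussian measure, the fixed point is unique (Theorem 1(ii)), and the iterates converge to it weakly but not strongly. By [18, Corollary 1], no error bound exists for these $v$.

(iii) The mapping $\frac12(\mathrm{Id}+T)$ is not a proximal mapping of a convex function. Its $\mathcal M$-component depends on $t$ while its $\mathbb R^d$-component does not depend on $p$, which is impossible for a gradient. We do not know whether Theorem 5 has an analogue for proximal mappings.

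## References

1. Bauschke, H.H., Tung, T.T.: Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491 (2026)
2. Benyamini, Y., Lindenstrauss, J.: Geometric Nonlinear Functional Analysis, vol. 1. American Mathematical Society, Providence (2000)
3. Borwein, J.M., Li, G., Tam, M.K.: Convergence rate analysis for averaged fixed point iterations in common fixed point problems. SIAM J. Optim. **27**, 1–33 (2017)
4. Brunel, A., Sucheston, L.: On J-convexity and some ergodic super-properties of Banach spaces. Trans. Am. Math. Soc. **204**, 79–90 (1975)
5. Brunel, A., Sucheston, L.: Equal signs additive sequences in Banach spaces. J. Funct. Anal. **21**, 286–304 (1976)
6. Cominetti, R., Soto, J.A., Vaisman, J.: On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. Isr. J. Math. **199**, 757–772 (2014)
7. van Dulst, D., Pach, A.J.: On flatness and some ergodic super-properties of Banach spaces. Indag. Math. **43**, 153–164 (1981)
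8. Falkowski, A., Słomiński, L.: SDEs with constraints driven by processes with bounded p-variation. Probab. Math. Stat. **35**, 343–365 (2015)
9. García-Falset, J., Llorens-Fuster, E., Mazcuñán-Navarro, E.M.: Uniformly nonsquare Banach spaces have the fixed point property for nonexpansive mappings. J. Funct. Anal. **233**, 494–514 (2006)
10. Genel, A., Lindenstrauss, J.: An example concerning fixed points. Isr. J. Math. **22**, 81–86 (1975)
11. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403–419 (1991)
12. Heinrich, S.: Ultraproducts in Banach space theory. J. Reine Angew. Math. **313**, 72–104 (1980)
13. Hochart, A.: An accretive operator approach to ergodic problems for zero-sum games. arXiv:1605.04520 (2016)
14. Hundal, H.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
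15. Ishikawa, S.: Fixed points and iteration of a nonexpansive mapping in a Banach space. Proc. Am. Math. Soc. **59**, 65–71 (1976)
16. Kenderov, P.S.: Monotone operators in Asplund spaces. C. R. Acad. Bulg. Sci. **30**, 963–964 (1977)
17. Kirszbraun, M.D.: Über die zusammenziehende und Lipschitzsche Transformationen. Fundam. Math. **22**, 77–108 (1934)
18. Luke, D.R., Thao, N.H., Tam, M.K.: Implicit error bounds for Picard iterations on Hilbert spaces. Vietnam J. Math. **46**, 243–258 (2018)
19. Matoušek, J., Matoušková, E.: A highly non-smooth norm on Hilbert space. Isr. J. Math. **112**, 1–27 (1999)
20. OpenAI: Fixed points of nonexpansive maps in reflexive Banach spaces. Preprint, github.com/openai/math (2026)
21. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591–597 (1967)
22. Preiss, D., Tišer, J.: Two unexpected examples concerning differentiability of Lipschitz functions on Banach spaces. In: Geometric Aspects of Functional Analysis. Oper. Theory Adv. Appl., vol. 77, pp. 219–238. Birkhäuser, Basel (1995)
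23. Preiss, D., Zajíček, L.: Stronger estimates of smallness of sets of Fréchet nondifferentiability of convex functions. Rend. Circ. Mat. Palermo (2) Suppl. **3**, 219–223 (1984)
24. Reich, S.: Weak convergence theorems for nonexpansive mappings in Banach spaces. J. Math. Anal. Appl. **67**, 274–276 (1979)
25. Reich, S., Zaslavski, A.J.: Genericity in Nonlinear Analysis. Springer, New York (2014)
26. Veselý, L.: Some new results on accretive multivalued operators. Comment. Math. Univ. Carolin. **30**, 45–55 (1989)
27. Zajíček, L.: On the points of multiplicity of monotone operators. Comment. Math. Univ. Carolin. **19**, 179–189 (1978)
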